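# Online Buy-at-Bulk Network Design under Steady Volume Discounts

Claude

*Autonomous unpublished manuscript*

## Abstract

In online multi-sink buy-at-bulk network design, $k$ requests for bandwidth arrive one at a time, each between its own pair of nodes in an undirected $n$-node graph. An edge costs its length times a fixed function $f$ of its load. Tree embeddings give competitive ratio $O(\log n)$ for every volume discount $f$.

We determine the optimal ratio for the classical prices $f(x)=x^\alpha$, $0\le\alpha<1$, up to absolute constants. In adversarial order it is $\Theta(\log^{1-\alpha}k)$, and a deterministic algorithm attains it. In random order it is $\Theta(\min\{1/\alpha,\log k\})$, which is a constant for every fixed $\alpha>0$. Both results extend, with explicit formulas, to a class of prices that we call *steady*. It includes rent-or-buy prices, and all prices under which doubling the load cuts the unit price by a fixed percentage.

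For fixed $0<\alpha<1$ we also allow rerouting, with only the current routing paid for. Then $\Theta(\log\log\log k)$ reroutings per request are necessary and sufficient for a constant ratio in adversarial order.

## 1 Introduction

### 1.1 The basic problem

Consider a carrier that leases fiber in order to sell private lines between its customers' offices. One unit of bandwidth may cost \$100 per mile, four units \$200, and sixteen units \$400. The carrier gains by bundling lines, even if some of them make detours. However, it must choose the route of each line before it knows who will order the next one.

This is the online multi-sink buy-at-bulk problem of Awerbuch and Azar [3]. The price in the example is the square root of the load. Power laws $x^\alpha$ have been a standard model of economies of scale in networks since Gilbert [14]. They range from Steiner forest ($\alpha=0$) to shortest paths ($\alpha=1$).

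We study three versions of the problem:

- *Adversarial order*: the request sequence is arbitrary and routes are final.
- *Random order*: an arbitrary set of requests arrives in uniformly random order, and routes are final. This includes independent requests from one unknown distribution.
- *Limited rerouting*: the sequence is arbitrary, each request may be rerouted at most $q$ times, and only the current routing is paid for.

The algorithm of [3] chooses its routes without looking at the prices. We ask what competitive ratio a given price function actually permits.

### 1.2 The results in this paper

Let $s=1+\lfloor\log_2k\rfloor$, let all demands be at least 1, and extend $f$ linearly to loads below 1. Define

$$A_f(k)=\sup_{x\ge1}\frac{s\,f(x/s)}{f(x)},$$

$$B_f(k)=\max\{h\in\{1,\dots,s\}:\ f(2^{h-1}w)\le2f(w)\text{ for some }w\ge1\}.$$

Thus $A_f$ is the largest loss from splitting a purchase into $s$ equal parts. The number $B_f$ is the length of the longest plateau of the price, counted in doublings of the load and capped at $s$. For $f(x)=x^\alpha$ we have $A_f(k)=s^{1-\alpha}$ and $B_f(k)=\Theta(\min\{1/\alpha,s\})$.

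Our upper bounds assume that $f$ is *$K$-steady* (Definition 2.1). All power laws with $\alpha<1$ are 32-steady. So is every nonlinear price whose relative discount never weakens as the load grows, such as $\min\{x,M\}$.

- In adversarial order, a deterministic algorithm is $O(K\,A_f(k))$-competitive (Theorem 4.1).
- In random order, a randomized algorithm is $O(K\,B_f(k))$-competitive (Theorem 4.3).
- For every price function, steady or not, all randomized algorithms have ratio $\Omega(A_f(k))$ in adversarial order and $\Omega(B_f(k))$ in random order (Theorem 5.1).
- For $f(x)=x^\alpha$ with $0<\alpha<1$, and $q$ reroutings per request, the optimal ratio lies between $\Omega\big(s^{\alpha(1-\alpha)^{q+1}}/(q+2)\big)$ and $2^{O(1/\alpha)}s^{(1-\alpha)^{q+1}}$ (Theorems 4.4 and 5.2). Hence, for fixed $\alpha$, the number of reroutings needed for a constant ratio is
$$(1+o(1))\,\frac{\log\log\log k}{\log(1/(1-\alpha))}.$$

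The algorithms need not know $k$. A fixed charge plus a linear charge is not steady, and our upper bounds do not cover it.

The algorithms share one idea. A detour is needed only where traffic goes to many different nearby nodes. There the traffic can be merged, and the merged traffic earns a discount. Each round of merging multiplies distances by 5, but under a steady price it divides the unit price by 10. The detours therefore cost a geometric sum rather than a logarithm.

### 1.3 Comparison with existing solutions

With the embedding of [10], the algorithm of [3] is randomized and $O(\log n)$-competitive. Oblivious network design [17] gives a deterministic ratio of $O(\log^2n)$. Deterministic $O(\log k)$ ratios are known for Steiner forest [6], rent-or-buy [23] and a single sink [19]. To our knowledge, no sublogarithmic ratio has been published for the multi-sink problem with $0<\alpha<1$, in either arrival order.

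For $\alpha=0$ the ratio is $\Omega(\log k)$ [20], even in random order [12]. Our lower bounds use the graphs of [20] and the repeated requests of [12]. For Steiner tree, a few edge swaps per arrival give a constant ratio [15]. That measure differs from ours, since one swap may reroute many requests.

Off-line, constant factors are known for a single sink [16] and for rent-or-buy [21, 18]. General prices admit an $O(\log k)$ approximation even if they vary from edge to edge [13]. Uniform prices are hard to approximate within $\log^{1/4-\epsilon}n$ unless NP has randomized quasi-polynomial algorithms [2].

We borrow several techniques. The selection of price levels follows [16]. Opening hubs where enough demand has gathered is in the spirit of [23, 19]. Lemma 3.2 is an online form of superclustering [9], and the potential in Lemma 3.4 is inspired by analyses of light spanners [8, 7]. Sampling with strict cost shares comes from [18, 12], and batched rebuilding from [5]. The results of [4, 11, 21] are used as black boxes.

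## 2 Definitions and notations

We are given a connected undirected graph $G$ with positive edge lengths $\ell$ and shortest-path metric $d$. Request $j$ has ends $u_j\ne v_j$, demand $w_j\ge1$ and length $d_j=d(u_j,v_j)$. A routing gives each request one simple path. Its cost is $\sum_e\ell(e)f(x_e)$, where $x_e$ is the total demand through $e$. The minimum cost is $\mathrm{OPT}$.

An algorithm is $\rho$-competitive if its expected cost is at most $\rho\cdot\mathrm{OPT}$ on every input of at most $k$ requests. In the random-order model the expectation includes the order. With rerouting, the bound must hold after every request.

A *price function* $f$ has $f(0)=0$, is positive and nondecreasing for $x>0$, and has nonincreasing unit price $p(x)=f(x)/x$. No load lies in $(0,1)$, and we put $f(x)=xf(1)$ there. Such a function is subadditive, and

$$f(x)\le f(y)+p(y)\,x\qquad\text{for all }x\ge0,\ y>0.\tag{1}$$

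Our routes are concatenations of hops in the metric completion, supplied by several subroutines. Hops with equal ends are ignored. When a request arrives, we replace each hop by a shortest path and erase loops. By monotonicity and subadditivity, the total cost is at most the sum of the costs of the subroutines, each counted separately.

For a forest $F$, let $d_F$ be the distance when the edges of $F$ have length zero. Nodes outside $F$ count as one-node trees of $F$.

**Definition 2.1** *A price function is $K$-steady if for every $y\ge1$ there is an integer $Q\ge2$ such that*
$$p(yQ^{t-1})\le K\,10^{-t}p(y)\qquad\text{for }t=0,1,2,\dots$$

**Observation 2.1** *(a) If, on $[1,\infty)$, $f$ is not linear and $\log f(x)$ is concave in $\log x$, then $f$ is 32-steady. (b) If $\gamma>0$ and $p(2x)\le(1-\gamma)p(x)$ for all $x\ge1$, then $f$ is $2^{O(1/\gamma)}$-steady.*

**Proof:** (a) Concavity gives $\epsilon\in[0,1]$ with $p(x)\le p(y)(x/y)^{-\epsilon}$ for all $x>0$. If $\epsilon>0$, take $Q=2^{\lceil4/\epsilon\rceil}$, so that $16\le Q^\epsilon\le32$. If $\epsilon=0$, the conditions for $t=0,1$ hold for every $Q$. Since $f$ is not linear, $p(x)=O(x^{-\epsilon'})$ for some $\epsilon'>0$, and a large $Q$ satisfies the other conditions.

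(b) Take $Q=2^{\lceil3/\gamma\rceil}$ and $K=10Q$. Then $p(Qx)\le p(x)/10$ for $x\ge1$, and $p(y/Q)\le Qp(y)$. ∎

In the cable model of [3], the cost of covering a load $x$ is within a factor 2 of the price function $\min_ic_i\max\{1,x/\mathrm{cap}_i\}$. Our bounds apply when this function is within a constant factor of a steady one for loads up to the total demand. For final routes, the cables themselves can be bought online at a further constant loss [3, Section 4].

All our algorithms run in polynomial time (expected time in Theorem 4.3), provided that $f$, the numbers $Q$, and the levels below can be computed efficiently.

## 3 The building blocks and their analysis

In Sections 3 and 4, $f$ is $K$-steady. In particular $p(x)\to0$.

### 3.1 Price levels

Let $y_0=1$. Let $y_{i+1}$ be the least power of two with $f(y_{i+1})\ge2f(y_i)$ and $p(y_{i+1})\le p(y_i)/2$. Put $\sigma_i=f(y_i)$ and $\delta_i=p(y_i)$. If no such $y_{i+1}$ exists, then $f<2\sigma_i$ everywhere, and we add a *last level* with $y_{i+1}=\infty$, $\sigma_{i+1}=2\sigma_i$ and $\delta_{i+1}=0$.

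Every level satisfies $f(x)\le\sigma_i+\delta_ix$. For $i\ge1$ define the rent-or-buy price and its threshold by

$$g_i(x)=\min\{\sigma_i,\ \delta_{i-1}x\},\qquad M_i=\sigma_i/\delta_{i-1}\ge2^i.$$

**Lemma 3.1** *$\sum_{i\ge1}g_i(x)\le8f(x)$ for all $x\ge0$.*

**Proof:** For $x<1$ the sum is at most $2\delta_0x=2f(x)$. Let $y_i\le x<y_{i+1}$. The levels up to $i$ contribute at most $2\sigma_i\le2f(x)$. The levels from $i+2$ on contribute at most $2\delta_{i+1}x\le2f(x)$.

It remains to bound level $i+1$. Either it is last, or $y_{i+1}/2$ fails one of the two conditions. Hence $\sigma_{i+1}\le4\sigma_i$ or $\delta_i\le4\delta_{i+1}$. In both cases $g_{i+1}(x)\le4f(x)$. ∎

### 3.2 Requests of one length

**Lemma 3.2** *For every level $i\ge1$ there is a deterministic online algorithm with the following guarantee. If the requests have length at most $r$, total demand $W$, and $m$ distinct ends, then its cost is at most $8Kr(\sigma_im+\delta_iW)$.*

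**Proof:** If $i$ is the last level, maintain a spanning forest of the requested pairs and route along it. This costs at most $r\sigma_im$.

Otherwise take $Q$ from Definition 2.1 for $y=y_i$. The algorithm is a chain of identical stages. In a stage, each node $u$ has a set $N(u)$, initially empty, and is *full* once $|N(u)|=Q$. A request $(u,v)$ is handled as follows.

- Suppose that one end, say $u$, is not full. Use the hop $uv$ and add $v$ to $N(u)$. If $u$ becomes full and $N(u)$ meets $N(c)$ for some center $c$, set $c(u)=c$. If $u$ becomes full and there is no such center, make $u$ a center and set $c(u)=u$.
- If both ends are full, use the hops $u\,c(u)$ and $c(v)\,v$, and pass the request $(c(u),c(v))$ to the next stage.

Consider stage 0. We have $d(u,c(u))\le2r$. So the distinct hops have total length at most $(Q+2)mr\le2Qmr$, and each request travels at most $4r$. A passed request has length at most $5r$. The centers have disjoint sets $N(c)$, so there are at most $m/Q$ of them.

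By induction, stage $t$ sees at most $m/Q^t$ ends and lengths at most $5^tr$. In particular the chain terminates. Apply (1) at the point $z=yQ^{t-1}$. The cost of stage $t$ is at most

$$5^tr\big(2mQ^{1-t}f(z)+4Wp(z)\big)=5^tr\,p(z)(2my+4W)\le K2^{-t}r(2\sigma_im+4\delta_iW).$$

Summing over $t$ proves the lemma. ∎

### 3.3 Requests along a forest

Applying Lemma 3.2 separately at each length would lose the number of length scales. We avoid this loss when a forest connecting the requests is known in advance. The first step is a local search for trees with many leaves, as in [22].

**Lemma 3.3** *Let $S$ be a spanning forest, with $c$ trees, of a simple graph $\Gamma$. Suppose that $m$ nodes are incident with edges outside $S$. In polynomial time one can find a spanning forest $S'$ with the same components as $\Gamma$ and at least $(m-2c)/11$ leaves.*

**Proof:** Add fewer than $c$ edges to $S$ to obtain a maximal forest $S_0$. Then exchange one edge for another as long as this increases the number of leaves. Let $S'$ be the result, with $\Lambda$ leaves.

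Call $u$ *plain* if all nodes within two steps of $u$ in $S'$, including $u$, have degree 2 in $S'$. A plain node has no edge $uv$ outside $S'$. Otherwise let $u,z,z',\dots$ be the path to $v$ in $S'$, and exchange $zz'$ for $uv$. If $z'=v$, this gains the leaf $z$. If $z'\ne v$, it gains $z$ and $z'$ and loses at most $v$. Both cases contradict the choice of $S'$.

Assign each node that is neither plain nor isolated to a nearest node of $S'$-degree other than 2. A node of degree $D$ receives at most $1+2D$ nodes. This is 3 for a leaf and at most $7(D-2)$ for $D\ge3$. The sum of $D-2$ over nodes with $D\ge3$ is at most $\Lambda$. Hence at most $10\Lambda$ nodes have degree 3 or more in $\Gamma$.

Each of the other nodes counted by $m$ has degree at most 1 in $S$. It is therefore a leaf of $S_0$ or an end of an edge of $S_0\setminus S$. Since $S_0$ has at most $\Lambda$ leaves, $m\le11\Lambda+2c$. ∎

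**Lemma 3.4** *Given a level $i\ge1$ and a forest $F$, a deterministic online algorithm routes any requests whose ends are connected in $F$ at cost*
$$O(K)\Big(\sigma_i\,\ell(F)+\delta_i\sum_jw_jd_j\Big).$$

**Proof:** We may assume that $F$ is one tree, on a set $X$ of at least two nodes. Let $r_0$ be the least distance in $X$, and let $r_t=100^tr_0$. We perform steps $t=0,1,\dots$, ending with the first $t$ for which $r_t\ge\operatorname{diam}X$.

We build a graph $H$ on $X$, forests $T_t\subseteq H$ on sets $X_t\subseteq X$, and maps $\pi_t:X\to X_t$ that fix $X_t$. They satisfy:

- (a) $H$ joins each $x$ to $\pi_t(x)$ by a path of length at most $r_t$.
- (b) Every edge of $T_t$ has length at most $r_t$.
- (c) If $d(x,x')\le r_{t-1}$, then $\pi_t(x)$ and $\pi_t(x')$ lie in one tree of $T_t$.

Initially $X_0=X$, and $H$ and $T_0$ have no edges.

*Step $t$.* Write $r=r_t$, and let $T_t$ have $c_t$ trees. Root each tree. Repeatedly cut off a minimal subtree of height at least $44r$, where a subtree consists of a node and all its remaining descendants. By (b), its height is less than $45r$. Call these subtrees, and any remainders at the roots, *pieces*. Every piece has diameter at most $90r$ in $T_t$. All but at most $c_t$ pieces have length at least $44r$.

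Let $\Gamma$ join two pieces if they contain nodes at distance at most $3r$. The edges of $T_t$ between pieces form a spanning forest $S$ of $\Gamma$ with $c_t$ trees. Call a piece *active* if it has an edge outside $S$, and let $m_t$ be the number of active pieces.

Take $S'$ from Lemma 3.3. Realize each edge of $S'\cap S$ by its edge in $T_t$. Realize each edge of $S'\setminus S$ by a hop of length at most $3r$, and add that hop to $H$. There are at most $m_t$ such hops, since they form a forest on the active pieces.

Root the trees of $S'$ and delete every non-root leaf piece together with its joining edge. The remaining pieces and joining edges form $T_{t+1}$. If $\pi_t(x)$ survives, let $\pi_{t+1}(x)=\pi_t(x)$. Otherwise let $\pi_{t+1}(x)$ be the end of the joining edge that lies in the parent piece.

Property (a) is preserved because $r+90r+3r\le r_{t+1}$, and (b) is clear. If $d(x,x')\le r$, then $d(\pi_t(x),\pi_t(x'))\le3r$. The two pieces are then equal or adjacent in $\Gamma$, which gives (c).

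*The length of $H$.* At least $(m_t-2c_t)/11-2c_t$ deleted pieces have length at least $44r_t$. Therefore

$$\ell(T_{t+1})\le\ell(T_t)+3r_tm_t-44r_t\Big(\frac{m_t-2c_t}{11}-2c_t\Big)=\ell(T_t)-r_tm_t+96r_tc_t.$$

By (c), $c_t-1$ is at most the number of edges of $F$ longer than $r_{t-1}$. Summing geometric series gives $\sum_tr_tc_t=O(\ell(F))$. Since $\ell(T_0)=0$, we obtain

$$\ell(H)\le3\sum_tr_tm_t=O(\ell(F)).\tag{2}$$

*Routing.* Fix a representative in each active piece, and run one copy of Lemma 3.2 for each $t$. Given a request $(u,v)$, choose $t$ with $r_{t-1}<d(u,v)\le r_t$. The pieces of $\pi_t(u)$ and $\pi_t(v)$ are equal or adjacent in $\Gamma$.

If they are equal or adjacent in $S$, then $H$ contains a route of length $O(r_t)$. Otherwise both are active. We route $u$ and $v$ to the two representatives along paths of length $O(r_t)$ in $H$. The pair of representatives, at distance $O(r_t)$, goes to copy $t$.

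The traffic on $H$ costs at most $\sigma_i\ell(H)+O(\delta_i\sum_jw_jd_j)$. Copy $t$ costs $O(Kr_t)(\sigma_im_t+\delta_iW_t)$, where $W_t$ is the demand it receives. Since $\sum_tr_tW_t\le100\sum_jw_jd_j$, the lemma follows from (2). ∎

### 3.4 Combining the levels

We use the prize-collecting clustering of Bateni, Hajiaghayi and Marx.

**Theorem 3.1** ([4], Section 3 of the arXiv version) *Suppose that each node $C$ of a graph with edge lengths has a potential $\phi_C\ge0$. In polynomial time one can find a forest $Z$ with $\ell(Z)\le2\sum_C\phi_C$, and numbers $\eta_{S,C}\ge0$ for node sets $S\ni C$, such that:*

1. *$\sum_S\eta_{S,C}=\phi_C$ for every $C$.*
2. *For every edge $e$, the sum of $\eta_{S,C}$ over all $C$ and all $S$ containing exactly one end of $e$ is at most $\ell(e)$.*
3. *If $\eta_{S,C}>0$, $\eta_{S',C'}>0$ and $C,C'\in S\cap S'$, then $Z$ connects $C$ and $C'$.*

**Lemma 3.5** *Every forest $F$ can be extended in polynomial time to a forest $F'$ with $\ell(F')\le3\ell(F)$ and the following property. For all $u,v$ there are nodes $a,b$ in one tree of $F'$ with $d(u,a)+d(b,v)\le2d_F(u,v)$.*

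**Proof:** Contract each tree of $F$ to a node whose potential is its length. Apply Theorem 3.1 and let $F'=F\cup Z$. Let $P$ be a shortest path from $u$ to $v$ in the contracted graph, so that $\ell(P)=d_F(u,v)$.

Call a node $C$ of $P$ *spent* if every $S$ with $\eta_{S,C}>0$ misses some node of $P$. Each such $S$ is crossed by $P$. By properties 1 and 2, the spent trees have total length at most $\ell(P)$. By property 3, all unspent nodes of $P$ are connected in $Z$.

If all nodes are spent, then $d(u,v)\le2\ell(P)$ and we take $a=b=u$. Otherwise let $a$ be the point where $P$ enters the first unspent tree, and $b$ the point where it leaves the last one. ∎

The next theorem turns a prediction of one forest per level into an online algorithm.

**Theorem 3.2** *Given forests $F_i$ for the levels $i\ge1$, only finitely many of which have edges, a deterministic online algorithm routes any request sequence at cost*
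$$O(K)\sum_{i\ge1}\Big(\sigma_i\,\ell(F_i)+\sum_jg_i(w_j)\,d_{F_i}(u_j,v_j)\Big).$$

**Proof:** Extend each $F_i$ to $F_i'$ by Lemma 3.5. Call trees $C$ of $F_i'$ and $C'$ of $F_{i+1}'$ *close* if $d(C,C')\le2\min\{\ell(C),\ell(C')\}$. Choose a maximal forest in the bipartite graph of close pairs, and realize its edges by shortest hops. Rooting this forest and charging each hop to its child shows that the hops have total length at most $2\ell(F_i')+2\ell(F_{i+1}')$.

Let $E_i$ be a maximal forest in the union of these hops, $F_i'$ and $F_{i+1}'$. For a last level let $E_i=F_i'$. *Router $i$* is the algorithm of Lemma 3.4 for level $i$ and forest $E_i$. Note that $\sum_i\sigma_i\ell(E_i)=O(\sum_i\sigma_i\ell(F_i))$.

Consider a request $(u,v)$ of demand $w$ and length $D$. Let $a_i,b_i$ be given by Lemma 3.5 for $F_i$, and let $\rho_i=d(u,a_i)+d(b_i,v)$. Choose $i_0$ with $y_{i_0-1}\le w<y_{i_0}$. Then $f(w)\le g_{i_0}(w)$. If $\rho_{i_0}>D/2$, route the request directly, at cost at most $2g_{i_0}(w)\rho_{i_0}$.

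Otherwise let $i_1$ be the largest level such that $\rho_i\le D/2$ for all $i_0\le i\le i_1$. It exists because $\rho_i\ge D$ when $F_i$ has no edges. The request visits

$$u,\ a_{i_0},\dots,a_{i_1},\ b_{i_1},\dots,b_{i_0},\ v.$$

The first and last hops are direct and cost at most $g_{i_0}(w)\rho_{i_0}$. For $i_0\le i<i_1$, the pairs $(a_i,a_{i+1})$ and $(b_{i+1},b_i)$ go to router $i$. The pair $(a_{i_1},b_{i_1})$ goes to router $i_1$.

These pairs are connected in the required forests. Indeed, for $i_0\le i\le i_1$ the tree containing $a_i$ and $b_i$ has length at least $D-\rho_i\ge D/2$. Consecutive trees are at distance at most $\rho_i+\rho_{i+1}\le D$, so they are close.

If $i$ is the last level, then $\delta_i=0$. Otherwise the pairs given to router $i$ have total length at most $\rho_i+2\rho_{i+1}$; for $i=i_1$ this uses $D<2\rho_{i+1}$. Since $w<y_i$, we have $\delta_iw\le g_i(w)$ and $\delta_iw=g_{i+1}(w)$. So the request adds $O(K)\sum_ig_i(w)\rho_i$ to the bounds of Lemma 3.4. Finally, $\rho_i\le2d_{F_i}(u,v)$. ∎

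The rerouting algorithm will need the following consequence.

**Corollary 3.1** *For a $K$-steady price there is a deterministic off-line $O(K)$-approximation.*

**Proof:** The rent-or-buy algorithm of [21] finds a forest $F_i$ such that $\sigma_i\ell(F_i)+\delta_{i-1}\sum_jw_jd_{F_i}(u_j,v_j)$ is within a constant factor of the optimum for the price $g_i$. Once $M_i$ exceeds the total demand, the empty forest is optimal. By Lemma 3.1 these optima sum to at most $8\,\mathrm{OPT}$. Apply Theorem 3.2. ∎

## 4 Online algorithms for the multi-sink problem

### 4.1 Adversarial order

Scale the lengths so that distinct nodes are more than 2 apart. Each request has two *terminals*, one at each end, and both have its demand. A *station* is a pair $(x,r)$, where $x$ is a terminal of a request $j$ and $r\in\{1,2,4,\dots\}$ is at most $d_j$. We call $r$ its scale.

When a request arrives, we process its stations one at a time. For a station $(x,r)$ and each level $i\ge1$:

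1. If no $(i,r)$-hub is within distance $2r$ of $x$, *mark* the station at level $i$.
2. If it was marked, add up the demands of all stations of scale $r$ that are marked at level $i$ and lie within distance $r$ of $x$, including this one. If the sum is at least $M_i$, make $x$ an $(i,r)$-hub.

A level whose threshold exceeds twice the total demand has no hubs and marks every station, so it need not be stored.

The *rank* of the station is then fixed as the largest $i\ge0$ such that each of the levels $1,\dots,i$ has a hub of scale $r$ within $2r$ of $x$. Let $h(x,r)$ be such a hub of level $i$, or $x$ itself if the rank is 0. By our scaling, $h(x,1)$ is located at $x$.

A request $(u,v)$ with largest scale $R$ visits

$$h(u,1),\ h(u,2),\dots,h(u,R),\ h(v,R),\dots,h(v,2),\ h(v,1).$$

Assign each consecutive pair to whichever of its two stations has lower rank, breaking ties arbitrarily. If that station has rank $i$ and scale $r$, the pair has length at most $6r$. For $i=0$ we use a direct hop. For $i\ge1$ we give the pair to a level-$i$ copy of Lemma 3.2 that is reserved for $(i,r)$.

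The *value* of a level-$i$ mark on a station of scale $r$ and demand $w$ is $r\,g_i(w)$. Let $V_i$ be the total value of the level-$i$ marks.

**Lemma 4.1** *The algorithm costs $O(K)\sum_{i\ge1}V_i$.*

**Proof:** Consider a station of rank $i$, where $i$ is not the last level. It was marked at level $i+1$ and did not become a hub there. Hence $w<M_{i+1}$ and $\delta_iw=g_{i+1}(w)$. It is assigned at most two pairs. So the marks pay for all the terms $\delta_iW$ in Lemma 3.2. They also pay for the direct hops, since $f(w)\le\delta_0w$.

It remains to pay for the terms $\sigma_im$. Every end seen by copy $(i,r)$ is a hub of level at least $i$ and scale $r/2$, $r$ or $2r$. The $\sigma_i$ grow geometrically, so an $(i,r)$-hub accounts for $O(Kr\sigma_i)$ over all copies.

The marks counted when this hub opened have total demand at least $M_i$, and hence total value at least $r\sigma_i$. Two $(i,r)$-hubs are more than $2r$ apart, so they count different marks. ∎

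**Lemma 4.2** *If $x_e$ are the loads of any routing, then $V_i\le36\sum_e\ell(e)\,s\,g_i(x_e/s)$.*

**Proof:** Write $\sigma=\sigma_i$ and $\delta=\delta_{i-1}$. The sum in the statement is $\Phi=\sum_e\ell(e)\min\{s\sigma,\delta x_e\}$. Let $Z$ be the largest value of a level-$i$ mark. The path of its request shows that $Z\le\Phi$.

The values of one terminal's marks at least double from one marked scale to the next. There are at most $2k$ terminals, so the marks of value at most $Z/k$ contribute at most $4Z$ in total. Every other mark has scale $r>Z/(k\sigma)$.

View the edges as intervals. Each remaining mark, on a station $(x,r)$ of demand $w$, places a charge of density $g_i(w)$ on its request's path. The charge covers the points whose distance from $x$ along the path is between $r/4$ and $r/2$, so it equals a quarter of the mark's value. We bound the total density at a point $z$ of an edge $e$ in two ways.

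First, the open intervals charged by one request are disjoint, because $r\le d_j$. So the density is at most $\delta x_e$.

Second, the marks of one scale $r$ that charge $z$ belong to terminals that are pairwise within distance $r$. All but the latest of them have total demand less than $M_i$. Otherwise the second latest would have become a hub, and the latest would not have been marked. Thus each scale contributes at most $2\sigma$.

At most $2s$ scales lie in $(Z/(k\sigma),\,kZ/\sigma]$. A larger scale $r$ has at most $2k$ marks, each of density at most $Z/r$. Together the larger scales therefore contribute at most $4\sigma$. So the density is also at most $8s\sigma$.

The total charge is thus at most $8\Phi$, and $V_i\le4Z+32\Phi\le36\Phi$. ∎

**Theorem 4.1** *For a $K$-steady price, the deterministic algorithm above is $O(K\,A_f(k))$-competitive. For $f(x)=x^\alpha$, $0\le\alpha<1$, the ratio is $O(s^{1-\alpha})$ with an absolute constant.*

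**Proof:** Apply Lemmas 4.1, 4.2 and 3.1 to the optimal loads. The cost is at most
$$O(K)\sum_e\ell(e)\,s\,f(x_e/s)\le O(K\,A_f(k))\,\mathrm{OPT}.$$
The second statement follows from Observation 2.1(a). ∎

### 4.2 Random order

For a set $\mathcal D$ of pairs, let $\mathrm{SF}(\mathcal D)$ be the least length of a forest that connects every pair. Let $\mathcal A(\mathcal D)$ be the forest found by the primal-dual algorithm of [1]. We use the fact that this algorithm has 3-strict cost shares.

**Theorem 4.2** ([1, 11]) *$\ell(\mathcal A(\mathcal D))\le2\,\mathrm{SF}(\mathcal D)$, and*
$$\sum_{j\in\mathcal D}d_{\mathcal A(\mathcal D-j)}(u_j,v_j)\le3\,\mathrm{SF}(\mathcal D).$$

For a multiset we run $\mathcal A$ on the underlying set. The inequality remains true, since repeated pairs contribute zero.

The algorithm routes the first request directly. For $m=1,2,4,\dots$, it starts a new epoch after request $m$. It draws independent uniform numbers $U_1,\dots,U_m\in(0,1]$ and sets

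$$\mathcal D_i=\{j\le m:\ U_j\le g_i(w_j)/\sigma_i\},\qquad F_i=\mathcal A(\mathcal D_i).$$

Only finitely many of these sets are nonempty, because $g_i(w)/\sigma_i\le w/2^i$. Requests $m+1,\dots,2m$ are served by Theorem 3.2 with the forests $F_i$.

**Theorem 4.3** *For a $K$-steady price, this algorithm is $O(K\,B_f(k))$-competitive in random order. For $f(x)=x^\alpha$, $0\le\alpha<1$, the ratio is $O(\min\{1/\alpha,s\})$ with an absolute constant.*

**Proof:** Since $B_f$ is nondecreasing, we may assume that there are exactly $k$ requests. Fix an epoch with $m<k$. For the analysis draw $U_{m+1}$ as well, and define $\mathcal D_i^+$ in the same way from the first $m+1$ requests.

Every request $j>m$ has the same joint distribution with $F_i$ as request $m+1$. Also, the first $m+1$ requests, with their numbers $U$, are exchangeable. Hence

$$\begin{aligned}
\mathbb E\big[g_i(w_j)d_{F_i}(u_j,v_j)\big]
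&=\sigma_i\,\mathbb E\big[\mathbf 1\{m+1\in\mathcal D_i^+\}\,d_{F_i}(u_{m+1},v_{m+1})\big]\\
&=\frac{\sigma_i}{m+1}\,\mathbb E\sum_{j'\in\mathcal D_i^+}d_{\mathcal A(\mathcal D_i^+-j')}(u_{j'},v_{j'})\\
&\le\frac{3\sigma_i}{m+1}\,\mathbb E\,\mathrm{SF}(\mathcal D_i^+).
\end{aligned}$$

The epoch has at most $m$ requests, and $\ell(F_i)\le2\,\mathrm{SF}(\mathcal D_i^+)$. By Theorem 3.2, its expected cost is $O(K)\sum_i\sigma_i\,\mathbb E\,\mathrm{SF}(\mathcal D_i^+)$.

Fix an optimal routing of all $k$ requests, with loads $x_e$. A request of demand $w$ belongs to $\mathcal D_i^+$ with probability at most $(m+1)w/(kM_i)$. The optimal paths of the sampled requests connect them, so a union bound on each edge gives

$$\sigma_i\,\mathbb E\,\mathrm{SF}(\mathcal D_i^+)\le\sum_e\ell(e)\,g_i\big((m+1)x_e/k\big).$$

By Lemma 3.1, the epoch costs $O(K)\sum_e\ell(e)f((m+1)x_e/k)$ in expectation. Since $m+1\le2m$ and $k\ge2^{s-1}$, all epochs together cost

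$$O(K)\sum_e\ell(e)\sum_{t=0}^{s-1}f(x_e/2^t).$$

Let $B=B_f(k)$ and $x_e\ge1$. If $B=s$, the inner sum is at most $Bf(x_e)$. Otherwise $f(2^Bw)>2f(w)$ for all $w\ge1$. Then the terms with argument at least 1 sum to at most $2Bf(x_e)$, and the others sum to at most $2f(1)\le2f(x_e)$. Finally, the first request costs at most $\mathrm{OPT}$. ∎

### 4.3 Limited rerouting

**Theorem 4.4** *Let $f(x)=x^\alpha$ with $0<\alpha<1$. For every $q\ge0$, a deterministic algorithm that reroutes each request at most $q$ times is $2^{O(1/\alpha)}s^{(1-\alpha)^{q+1}}$-competitive in adversarial order.*

**Proof:** By Corollary 3.1 there is an off-line $c$-approximation, where $c$ is an absolute constant. Suppose that we have a $D$-competitive algorithm with $q$ reroutings, where $D$ is a nondecreasing function of the number of requests. We construct a $4c^2D^{1-\alpha}$-competitive algorithm with $q+1$ reroutings. Starting from Theorem 4.1, this proves the claim, because $\sum_{t\ge0}(1-\alpha)^t=1/\alpha$.

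Divide the requests into consecutive batches. The open batch is served by a fresh copy of the given algorithm. After each request, run the off-line algorithm on the open batch, and let $\beta$ be the cost found. Run it also on all requests so far, and let $\Lambda$ be the largest cost it has returned on any prefix. Then $\mathrm{OPT}\le\Lambda\le c\,\mathrm{OPT}$.

Let $\theta=D^\alpha/(2c)$, with $D$ evaluated at the current total number of requests. If $\beta\ge\Lambda/\theta$, move the batch to its off-line routing and close it for good. This adds one rerouting per request.

A batch that stays open costs at most $D\beta<2cD^{1-\alpha}\Lambda$.

Now consider the batches that were closed while $\Lambda$ lay in an interval $(L/2,L]$. Suppose that there are $m\ge1$ of them, with total cost $SL$. Since $\theta$ never decreases, each costs at least $L/(2\theta)$ for the current $\theta$. Hence $m\le2\theta S$.

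When the last of them closed, all of them had a joint routing of cost at most $L$. By concavity, splitting a load into $m$ parts raises its price by a factor of at most $m^{1-\alpha}$. So their separate optima sum to at most $m^{1-\alpha}L$, and

$$S\le c\,m^{1-\alpha}\le c\,(2\theta S)^{1-\alpha}.$$

This gives $S\le cD^{1-\alpha}$. Summing over $L=\Lambda,\Lambda/2,\dots$, the closed batches cost at most $2cD^{1-\alpha}\Lambda$. The total is at most $4c^2D^{1-\alpha}\,\mathrm{OPT}$. ∎

## 5 Lower bounds

Start with one edge of length 1, of generation 0. For $j<h$, replace each edge of generation $j$ by $N$ parallel *branches*. A branch is a path of two edges of generation $j+1$, each of length $2^{-j-1}$. The graph $G$ consists of the edges of generation $h$. Let $G_e$ be the part that grew from $e$. We also use the word branch for the part that grew from a branch.

Let $P_0$ be the initial edge. Obtain $P_{j+1}$ from $P_j$ by choosing a branch of each edge, independently and uniformly. Put $G_j=\bigcup_{e\in P_j}G_e$, and let $G_{h+1}$ be empty.

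A *request of generation $j\ge1$* joins the ends of an edge of $P_j$. All such requests can be routed along $P_h$, which has length 1. The $2^j$ requests of one generation then cover $P_h$ exactly once.

One end of a request of generation $j$ is *new*, meaning that it is not on $P_{j-1}$. Read from this end, any path for the request begins by crossing $G_e$, for one of the two edges $e$ of $P_j$ at that end. Call this initial segment the *head*. It has length at least $2^{-j}$, and for $j<h$ it lies in a single branch of $e$.

**Theorem 5.1** *For every price function $f$, every randomized algorithm without rerouting has competitive ratio $\Omega(A_f(k))$ in adversarial order and $\Omega(B_f(k))$ in random order. The constants are absolute, and the graphs have $O(k^2)$ nodes.*

**Proof:** Take $N=2$ and give every request the same demand $w\ge1$. In adversarial order, present generations $1,\dots,h$ in turn. In random order, use $4^{h-j}$ copies of each request of generation $j$. Name each request by its generation, its position along $P_j$ and its copy number. The order of the names is independent of the branch choices.

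Consider a new node of $P_j$, $1\le j<h$, with incident edges $e$ and $e'$. Call it *timely* if the first request for $e$, $e'$ or any of their descendants is a request for $e$ or $e'$. In adversarial order this always happens. In random order it has probability at least $1/2$, because $\sum_{t\ge1}2^t4^{h-j-t}\le4^{h-j}$.

When that first request of a timely node is routed, the input so far is independent of the branches chosen for $e$ and $e'$. So its head lies in an unchosen branch with probability $1/2$. The unchosen branches are pairwise edge-disjoint. The expected length of the edges used is therefore at least

$$\sum_{j=1}^{h-1}2^{j-1}\cdot\frac14\cdot2^{-j}=\frac{h-1}8,$$

and the expected cost is at least $f(w)(h-1)/8$. Some fixed choice of branches attains this bound.

For adversarial order take $h=s-2$. There are at most $k$ requests, and $\mathrm{OPT}\le f(sw)$. The supremum defining $A_f$ may be restricted to $x=sw$ with $w\ge1$, since for $x\le s$ the quotient is $p(1)/p(x)\le p(1)/p(s)$. This gives $\Omega(A_f(k))$.

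For random order let $B=B_f(k)$, choose $w$ with $f(2^{B-1}w)\le2f(w)$, and take $h=\lfloor(B-1)/2\rfloor$. There are fewer than $4^h\le2^{B-1}\le k$ requests, so $\mathrm{OPT}\le2f(w)$. This gives $\Omega(B)$.

In either case, if $h<2$ then the claimed bound is a constant and holds trivially. ∎

**Theorem 5.2** *Let $f(x)=x^\alpha$ with $0<\alpha<1$, and let $k\ge4$. In adversarial order, every randomized algorithm that reroutes each request at most $q$ times has competitive ratio at least*
$$\frac{(s-2)^{\alpha(1-\alpha)^{q+1}}}{8(q+2)}.$$

**Proof:** Take $h=s-2$ and $N=2k^2(q+1)$. In phase $j=1,\dots,h$, present generation $j$ with unit demands. At all times $\mathrm{OPT}\le h^\alpha$.

The algorithm uses at most $k(q+1)$ paths in all. A path chosen by the end of phase $j$ uses at most one branch of each edge of $P_j$, since it is simple and has no end inside a branch. There are at most $k$ branch choices. By a union bound, the following event has probability at least $1/2$: for every $j$, no path chosen by the end of phase $j$ has an edge in $G_{j+1}$.

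Condition on this event. If the algorithm is $\rho$-competitive, its expected cost at the end of any phase is now at most $C=2\rho h^\alpha$.

Put $X=4C(q+2)$, $n_0=1$ and $n_{i+1}=n_i\lceil Xn_i^{-\alpha}/2\rceil$. As long as $n_i^\alpha\le X$, we have $n_{i+1}\le Xn_i^{1-\alpha}$. Induction therefore gives

$$n_i\le X^{(1-(1-\alpha)^i)/\alpha}.\tag{3}$$

Give a request of generation $j$ the mass $2^{-j}$, so that each phase has mass 1.

*Claim.* Take any window of $n_i$ consecutive phases. The requests of the window that have received at most $i$ paths by its end have expected mass at most $i\,n_i/(q+2)$.

For $i=0$ there are no such requests. For the induction step, split a window of $n_{i+1}$ phases into blocks of $n_i$ phases. Call a request *stale* if it is not rerouted between the end of its block and the end of the window. A request with at most $i+1$ paths at the end of the window either is stale, or had at most $i$ paths at the end of its block. By induction, the second kind has expected mass at most $i\,n_{i+1}/(q+2)$.

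The stale requests of a block with phases $a,\dots,b$ have their heads in $G_a\setminus G_{b+1}$. These edge sets are disjoint for different blocks. An edge lies on at most two heads of each generation, and hence on at most $2n_i$ stale heads.

For $x\le2n_i$ we have $x\le2n_i^{1-\alpha}x^\alpha$. The mass of a request is at most the length of its head. So the stale mass is at most $2n_i^{1-\alpha}$ times the cost at the end of the window. Its expectation is at most $2Cn_i^{1-\alpha}\le n_{i+1}/(q+2)$, which proves the claim.

Every request receives at most $q+1$ paths. The claim for $i=q+1$ therefore shows that no window of $n_{q+1}$ phases exists, that is, $h<n_{q+1}$. With $\gamma=(1-\alpha)^{q+1}$, inequality (3) yields

$$8\rho(q+2)h^\alpha=X>h^{\alpha/(1-\gamma)}\ge h^{\alpha+\alpha\gamma}.$$

Dividing by $8(q+2)h^\alpha$ proves the theorem. ∎

## References

[1] A. Agrawal, P. Klein, and R. Ravi. When trees collide: An approximation algorithm for the generalized Steiner problem on networks. *SIAM J. on Computing*, 24, 1995.

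[2] M. Andrews. Hardness of buy-at-bulk network design. In *Proc. 45th FOCS*, 2004.

[3] B. Awerbuch and Y. Azar. Buy-at-bulk network design. In *Proc. 38th FOCS*, 1997.

[4] M. Bateni, M. Hajiaghayi, and D. Marx. Approximation schemes for Steiner forest on planar graphs and graphs of bounded treewidth. *J. ACM*, 58, 2011. arXiv:0911.5143.

[5] J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *J. Algorithms*, 1, 1980.

[6] P. Berman and C. Coulston. On-line algorithms for Steiner tree problems. In *Proc. 29th STOC*, 1997.

[7] G. Borradaile, H. Le, and C. Wulff-Nilsen. Greedy spanners are optimal in doubling metrics. In *Proc. 30th SODA*, 2019.

[8] S. Chechik and C. Wulff-Nilsen. Near-optimal light spanners. In *Proc. 27th SODA*, 2016.

[9] M. Elkin and D. Peleg. $(1+\epsilon,\beta)$-spanner constructions for general graphs. *SIAM J. on Computing*, 33, 2004.

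[10] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Computer and System Sciences*, 69, 2004.

[11] L. Fleischer, J. Könemann, S. Leonardi, and G. Schäfer. Strict cost sharing schemes for Steiner forest. *SIAM J. on Computing*, 39, 2010.

[12] N. Garg, A. Gupta, S. Leonardi, and P. Sankowski. Stochastic analyses for online combinatorial optimization problems. In *Proc. 19th SODA*, 2008.

[13] I. Gholami and M. Hajiaghayi. Nonuniform buy-at-bulk network design: Tight approximation and LP integrality gap. arXiv:2611.06894, 2026.

[14] E. N. Gilbert. Minimum cost communication networks. *Bell System Technical Journal*, 46, 1967.

[15] A. Gu, A. Gupta, and A. Kumar. The power of deferral: Maintaining a constant-competitive Steiner tree online. In *Proc. 45th STOC*, 2013.

[16] S. Guha, A. Meyerson, and K. Munagala. A constant factor approximation for the single sink edge installation problem. *SIAM J. on Computing*, 38, 2009.

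[17] A. Gupta, M. Hajiaghayi, and H. Räcke. Oblivious network design. In *Proc. 17th SODA*, 2006.

[18] A. Gupta, A. Kumar, M. Pál, and T. Roughgarden. Approximation via cost sharing: Simpler and better approximation algorithms for network design. *J. ACM*, 54, 2007.

[19] A. Gupta, R. Ravi, K. Talwar, and S. W. Umboh. LAST but not least: Online spanners for buy-at-bulk. In *Proc. 28th SODA*, 2017.

[20] M. Imase and B. M. Waxman. Dynamic Steiner tree problem. *SIAM J. on Discrete Mathematics*, 4, 1991.

[21] A. Kumar, A. Gupta, and T. Roughgarden. A constant-factor approximation algorithm for the multicommodity rent-or-buy problem. In *Proc. 43rd FOCS*, 2002.

[22] H.-I. Lu and R. Ravi. The power of local optimization: Approximation algorithms for maximum-leaf spanning tree. In *Proc. 30th Allerton Conference*, 1992.

[23] S. Umboh. Online network design algorithms via hierarchical decompositions. In *Proc. 26th SODA*, 2015.
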